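# When Does Dynamic Preconditioning Improve the Polyak–Ruppert CLT? A Cancellation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Huo split the error of dynamically preconditioned averaged SGD into a martingale, a Taylor remainder and a dynamic remainder. For step sizes of order $t^{-\alpha}$, they showed that the last term is harmless if the preconditioner moves by $O(t^{-\beta})$ per step with $\beta>(\alpha+1)/2$. We ask whether this term can be made to cancel the Taylor remainder.

The answer is governed by a second threshold, $\beta=3\alpha/2$. Above it, under a sign condition on the third derivative, every predictable uniformly elliptic preconditioner leaves a bias of order $n^{-\alpha}$. At the threshold, an explicit data-driven preconditioner removes that bias. The plain average then satisfies the efficient central limit theorem for all $\alpha\in(1/4,1)$. At $\alpha=1/2$ its Wasserstein distance to the sandwich Gaussian is $O(n^{-1/2}\log n)$, against the sharp unpreconditioned rate $n^{-1/4}$. In well-specified logistic regression it suffices to run online Newton with the Hessian gain equal to the step size. For every mean-square stabilization rate $\beta\ge3/4$, the best attainable Wasserstein exponent is exactly $\max\{1-2\beta/3,\,1/4\}$.

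*Keywords:* Polyak–Ruppert averaging, stochastic Newton methods, bias, Gaussian approximation, stabilization rate.

## 1. Introduction

A Wald interval is only as accurate as the central limit theorem (CLT) behind it. For a sample mean, the Gaussian approximation has error of order $n^{-1/2}$. For averaged stochastic gradient descent (SGD) with polynomial steps, the error is in general $n^{-1/4}$ at best [4]. Preconditioning is often expected to help, but the available limit theory shows only that it does no harm.

Let $F(x)=\mathbb Ef(x,\zeta)$ have minimizer $x^*\in\mathbb R^d$. Put $H=\nabla^2F(x^*)$, $S=\operatorname{Cov}\nabla f(x^*,\zeta)$ and $V=H^{-1}SH^{-1}$. We study
$$x_{t+1}=x_t-\eta_tP_t\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0t^{-\alpha},\quad \alpha\in(0,1),\tag{1}$$
with errors $\Delta_t=x_t-x^*$ and $\bar\Delta_n=n^{-1}\sum_{t\le n}\Delta_t$. For $P_t\equiv I$ and $\alpha>1/2$, the vector $\sqrt n\,\bar\Delta_n$ tends to $\mathcal N(0,V)$ [15, 16].

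An and Huo [1] write $\bar\Delta_n=\Xi_n+T_n+R_n$, where $\Xi_n$ is a martingale average, $T_n$ is a Taylor remainder, and $R_n$ carries the motion of $P_t$. They bound the two remainders separately, which gives a Wasserstein rate $n^{-1/6}$. The Taylor remainder has mean of order $n^{-\alpha}$, and this is what forces $\alpha>1/2$. Unlike $T_n$, the term $R_n$ is under the direct control of the designer. This suggests the following question.

> *Can the dynamic remainder cancel the Taylor remainder, and how much must the preconditioner move in order to do so?*

**Contribution I: a cancellation threshold.** If the stabilization rate $\beta$ exceeds $3\alpha/2$, cancellation is impossible on a class of problems that includes logistic regression (Theorem 3.2). This holds for the coupled recursion (1), even if $P_t$ knows the problem. For $\alpha\le1/2$, the condition $\beta>(\alpha+1)/2$ of [1] therefore guarantees that the CLT *fails* on these problems.

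**Contribution II: constructions that attain it.** We replace the gain $c/t$ in the online Newton rule SA-ONS of [1] by $\eta_t$. This removes the curvature bias. A two-point variant also removes a bias caused by Hessian noise, and it has stabilization rate $3\alpha/2$ (Section 4).

**Contribution III: a faster CLT on a wider range.** With cancellation, the CLT holds for $\alpha>1/4$. At $\alpha=1/2$ the error is $O(n^{-1/2}\log n)$ in Wasserstein distance and $n^{-1/2+o(1)}$ in convex distance (Corollary 5.2). The estimator is the uniform average of one trajectory, and the horizon need not be known.

**Contribution IV: the exact cost of stabilization.** For $\beta\ge3/4$, the best Wasserstein exponent over all $\alpha$ and all preconditioning rules is $\max\{1-2\beta/3,1/4\}$ (Theorem 5.3).

### 1.1. Related Work

*Gaussian approximation.* For unpreconditioned averaged SGD, the bound $n^{1/2-\alpha}+n^{\alpha-1}$ is proved by Sheshukova et al. [18] in convex distance and by Fang, Koike and Su [9] in Wasserstein distance. Matching lower bounds are due to Belomestny, Naumov and Samsonov [4] and to Zhang and Xie [21]. The best choice is $\alpha=3/4$, with rate $n^{-1/4}$. Faster rates are known for linear recursions [6], and when $V$ is replaced by a finite-sample covariance [17, 18]. Here the problem is nonlinear and the target is $V$ itself.

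*Dynamic preconditioning.* CLTs for convergent preconditioners appear in [5, 12]. The decomposition and the notion of stabilization rate come from [1], and [2] extends the CLT to momentum. These works concern the preservation of the first-order limit.

*Bias removal.* Richardson–Romberg extrapolation removes the step-size bias by combining two runs [8, 19]. Our mechanism is a stochastic counterpart of Halley's method and of the trapezoidal Newton method [20]. Using one gain for both parameter and curvature is classical in recursive identification [13] and corresponds to Kalman filtering with fading memory [14]. Its effect on the bias of the average appears not to have been noticed.

*Techniques.* We use the weights of [15], Poisson-equation correctors in the spirit of [11, 19], and Stein's method following [7, 10]. The Gaussian-prior argument for Proposition 3.3 is the familiar one behind the convolution theorem.

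| Reference | Preconditioner | Range of $\alpha$ | Best rate toward $\mathcal N(0,V)$ |
|---|---|---|---|
| [1] | stabilizing | $(1/2,1)$ | $n^{-1/6}$ |
| [4, 9, 18, 21] | none | $(1/2,1)$ | $n^{-1/4}$, sharp |
| This paper | gain $\eta_t$ | $(1/4,1)$ | $n^{-1/2}\log n$ |

Section 2 gives the assumptions, Section 3 the lower bounds, Section 4 the constructions, and Section 5 the upper bounds. Sections 6 and 7 contain examples and a discussion. All proofs are in the supplement.

## 2. Setup and Assumptions

The $\zeta_t$ are i.i.d., $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$, and $x_1$ is deterministic. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm. Let $g=\nabla f$, $\hat H=\nabla^2f$ and $\mathcal T=D^3F(x^*)$, and let $\mathcal T[v]$ be the matrix with entries $\sum_k\mathcal T_{ijk}v_k$. Two vectors will determine the bias:
$$\tau_i=\sum_{j,k}\mathcal T_{ijk}V_{jk},\qquad \nu=\mathbb E\big[\hat H(x^*,\zeta)H^{-1}g(x^*,\zeta)\big].$$

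For a random vector $Y$, let $d_W(Y)$ be the 1-Wasserstein distance from its law to $\mathcal N(0,V)$. Let $d_C(Y)$ be the largest difference between the probabilities that these two laws give to a convex set.

### 2.1. Assumptions

**Assumption 1 (Smoothness and Moments).** The loss is $C^6$ in $x$. There is a function $\ell(\zeta)\ge1$ with all moments finite such that $|g(x^*,\zeta)|\le\ell(\zeta)$ and $\sup_x|D^kf(x,\zeta)|\le\ell(\zeta)$ for $2\le k\le6$.

**Assumption 2 (Curvature).** $F$ is convex, and $H\succeq\mu I$ and $S\succeq\mu I$ for some $\mu>0$. In addition, either (a) $F$ is $\mu$-strongly convex, or (b) $|g|$ is bounded by a constant.

**Assumption 3 (Spectral Window).** Positive constants $h_\pm$ with $2h_-I\preceq H\preceq\frac12h_+I$ are known.

Assumption 3 is used only by the constructions. Constants in upper bounds depend only on $d$, the algorithm, its initial errors and the constants in these assumptions.

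### 2.2. Admissible Preconditioners

A sequence $\{P_t\}$ is *admissible* if $P_t$ is symmetric and $\mathcal F_{t-1}$-measurable, and $\lambda_-I\preceq P_t\preceq\lambda_+I$ for constants $\lambda_\pm>0$. A *rule* is an admissible sequence computed from the loss and the data, without knowledge of the law of $\zeta$.

**Proposition 2.1 (Iterate Moments).** *Under Assumptions 1–2, every admissible sequence gives $\|\Delta_t\|_r\le C_r\eta_t^{1/2}$ for all $r<\infty$.*

## 3. The Decomposition and the Cancellation Threshold

Put $\xi_t=g(x_t,\zeta_t)-\nabla F(x_t)$, $u_t=\nabla F(x_t)-H\Delta_t$ and $M_t=(P_tH)^{-1}$. The following identity is algebraic, so it holds for every $\alpha$.

**Lemma 3.1 (An and Huo [1, Lemma 3.1]).** *We have $\bar\Delta_n=\Xi_n+T_n+R_n$, where $\Xi_n=-n^{-1}H^{-1}\sum_{t\le n}\xi_t$, $T_n=-n^{-1}H^{-1}\sum_{t\le n}u_t$ and*
$$nR_n=\frac{M_1\Delta_1}{\eta_1}-\frac{M_n\Delta_{n+1}}{\eta_n}+\sum_{t=2}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)M_t\Delta_t+\sum_{t=2}^n\frac{(M_t-M_{t-1})\Delta_t}{\eta_{t-1}}.\tag{2}$$

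**Definition 3.1.** The sequence $\{P_t\}$ has *stabilization rate* $\beta$ if $\|M_t-M_{t-1}\|_2\le Ct^{-\beta}$. The rate is *pathwise* if $|M_t-M_{t-1}|\le Ct^{-\beta}$ almost surely, with $C$ deterministic.

Both versions are used in [1]. Our lower bounds need only the weaker one.

**Definition 3.2.** A problem is *asymmetric* if $\mathcal T[v]$ is positive semidefinite and nonzero for some $v$.

For $d=1$ this means $F'''(x^*)\neq0$. Some such condition is needed, since a quadratic objective has no Taylor remainder.

**Theorem 3.2 (No Cancellation above the Threshold).** *Let Assumptions 1–2 hold on an asymmetric problem. Let $\{P_t\}$ be admissible with $\|M_t-M_{t-1}\|_2=o(t^{-3\alpha/2})$, as is the case when $\beta>3\alpha/2$. Then for some $c>0$ and all large $n$,*
$$|\mathbb E\bar\Delta_n|\ge cn^{-\alpha},\qquad d_W(\sqrt n\,\bar\Delta_n)\ge cn^{1/2-\alpha}.$$
*If $\alpha\le1/2$, then $\sqrt n\,\bar\Delta_n$ has no centered Gaussian limit.*

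A second obstruction does not depend on $\beta$. The iterates have too little time to respond to the last $n^\alpha$ or so observations.

**Proposition 3.3 (A Floor for Every Rule).** *Let $f(x,\zeta)=|x-\zeta|^2/2$ and $\zeta\sim\mathcal N(\theta,I)$. For every rule there is $c>0$ such that, for all large $n$,*
$$\sup_{|\theta|\le1}d_W(\sqrt n\,\bar\Delta_n)\ge cn^{\alpha-1}.$$

## 4. Matched-Gain Constructions and Their Stabilization

The motivation is the trapezoidal rule
$$\nabla F(x^*+\Delta)=\big(H+\tfrac12\mathcal T[\Delta]\big)\Delta+O(|\Delta|^3).$$
The drift in (1) has no quadratic term if $P_t^{-1}$ registers *half* of the local change in curvature. A Hessian average with gain $1/t$ registers none of it, and the exact Newton matrix registers all of it. Under Newton scaling, every coordinate of $\Delta_t$ relaxes at rate $\eta_t$. A running average with the same gain then retains, in its covariance with $\Delta_t$, the fraction $\int_0^\infty e^{-s}e^{-s}\,ds=\frac12$.

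For a sequence $a$, define its running average $\mathsf La$ by
$$(\mathsf La)_{t+1}=(1-\eta_t)(\mathsf La)_t+\eta_ta_t,$$
with a deterministic initial value, symmetric in the matrix case. Let $y=\mathsf Lx$, $\hat H^x_t=\hat H(x_t,\zeta_t)$ and $\hat H^y_t=\hat H(y_t,\zeta_t)$. Take polynomials $p(s)=\sum_{k\ge1}p_ks^k$ and $q(s)=\sum_{k\ge1}q_ks^k$ with $p(1)+q(1)=1$, and set
$$B_t=\sum_kp_k(\mathsf L^k\hat H^x)_t+\sum_kq_k(\mathsf L^k\hat H^y)_t,\qquad P_t=\Pi(B_t)^{-1}.\tag{3}$$
Here $\Pi$ clips eigenvalues to $[h_-,h_+]$. Thus (3) is a rule.

### 4.1. Matched ONS

Take $p(s)=s$ and $q=0$, so that
$$B_{t+1}=(1-\eta_t)B_t+\eta_t\hat H(x_t,\zeta_t).$$
Apart from the clipping, this is SA-ONS with gain $\eta_t$.

### 4.2. Two-Point ONS

Take $p(s)=4s^2$ and $q(s)=2s^3-5s^2$. Then $p(\frac12)=1$ and $q(\frac12)=-1$, and every input is averaged at least twice. Each step uses one observation, one gradient and two Hessians.

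### 4.3. Stabilization Analysis

**Proposition 4.1.** *Let Assumptions 1–3 hold.*

1. *Every rule (3) has stabilization rate $\alpha$. If $p_1=q_1=0$, as for two-point ONS, it has rate $3\alpha/2$.*
2. *Suppose $p_1=q_1=0$, $0<\beta\le1$ and $\beta<3\alpha/2$. Let $\tilde B_1=\Pi(B_1)$. Obtain $\tilde B_{t+1}$ by moving $\tilde B_t$ straight toward $\Pi(B_{t+1})$, stopping on arrival or after distance $t^{-\beta}$. The rate-limited rule $P_t=\tilde B_t^{-1}$ has pathwise rate $\beta$, and $\mathbb P(\tilde B_t\ne\Pi(B_t))\le C_kt^{-k}$ for every $k$.*

## 5. Finite-Sample and Asymptotic Analysis

### 5.1. Bias and Gaussian Approximation

Let $\bar\eta_n=n^{-1}\sum_{t\le n}\eta_t$ and
$$\delta_n=n^{\alpha-1}+n^{1/2-2\alpha}+n^{-1/2}\log n.$$

**Theorem 5.1 (Second-Order Behavior).** *Under Assumptions 1–3, consider a rule (3) or its rate-limited version, and put*
$$b=H^{-1}\Big\{\big(2p(\tfrac12)+q(\tfrac12)-1\big)\frac\tau4-\big(p(\tfrac12)+q(\tfrac12)\big)\nu\Big\}.\tag{4}$$
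*Let $Y_n=\sqrt n(\bar\Delta_n-\bar\eta_nb)$. For all $n\ge2$ and $\kappa>0$,*
$$|\mathbb E\bar\Delta_n-\bar\eta_nb|\le C\Big(n^{-2\alpha}+\frac{\log n}n\Big),\qquad d_W(Y_n)\le C\delta_n,\qquad d_C(Y_n)\le C_\kappa n^\kappa\delta_n.$$
*The same bounds hold for $P_t\equiv I$, with another vector $b$ satisfying $|b|\le C$.*

Formula (4) gives $b=0$ for two-point ONS and $b=-\frac12H^{-1}\nu$ for matched ONS. Since $\mathbb E\Xi_n=0$, we obtain the following.

**Corollary 5.2 (Cancellation).** *Under Assumptions 1–3, use two-point ONS, or use matched ONS on a problem with $\nu=0$. Then $\mathbb E(T_n+R_n)=O(n^{-2\alpha}+n^{-1}\log n)$, and $\sqrt n\,\bar\Delta_n\to\mathcal N(0,V)$ in law for every $\alpha\in(1/4,1)$. At $\alpha=1/2$,*
$$d_W(\sqrt n\,\bar\Delta_n)\le C\,\frac{\log n}{\sqrt n},\qquad d_C(\sqrt n\,\bar\Delta_n)\le C_\kappa n^{-1/2+\kappa}.$$

Together with Theorem 3.2 and Proposition 4.1, this locates the threshold exactly. On an asymmetric problem, an admissible preconditioner with stabilization rate $\beta$ and bias $o(n^{-\alpha})$ exists **if and only if $\beta\le3\alpha/2$**. For $1/4<\alpha\le1/2$, the same inequality decides whether the efficient CLT is attainable at all.

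### 5.2. The Optimal Rate at a Given Stabilization Rate

Let $\mathcal C$ be a class of problems satisfying Assumptions 1–3 with common constants and with $|x_1-x^*|$ bounded. Suppose that it contains the family of Proposition 3.3 with $|\theta|\le1$, and at least one asymmetric problem. Define $r^*(\beta)$ as the supremum of those $r$ for which some $\alpha\in(0,1)$ and some rule with stabilization rate $\beta$ throughout $\mathcal C$ achieve
$$\sup_{\mathcal C}d_W(\sqrt n\,\bar\Delta_n)=O(n^{-r}).$$

**Theorem 5.3 (Exact Trade-Off).** *For every $\beta\ge3/4$,*
$$r^*(\beta)=\max\Big\{1-\frac{2\beta}3,\ \frac14\Big\}.$$
*The formula also holds for pathwise rates when $\beta\in[3/4,1]$ or $\beta\ge9/8$.*

At the rate $\beta=1$ of the constructions in [1], the optimum is $n^{-1/3}$. Preconditioning ceases to improve the exponent at $\beta=9/8$. The thresholds $(\alpha+1)/2$ and $3\alpha/2$ cross at $(\alpha,\beta)=(1/2,3/4)$, where the exponent reaches $1/2$.

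## 6. Examples

**Logistic regression.** Let the covariate $a$ be bounded with $\mathbb Eaa^\top\succ0$. Let the binary response have conditional mean $\sigma(a^\top x^*)$, where $\sigma$ is the logistic function and $x^*\ne0$. Assumptions 1 and 2(b) hold. The Hessian depends only on $a$ and $\mathbb E[g(x^*,\zeta)\mid a]=0$, so $\nu=0$. The problem is asymmetric because
$$\mathcal T[-x^*]=\mathbb E\big[-(a^\top x^*)\,\sigma''(a^\top x^*)\,aa^\top\big]$$
and $-s\sigma''(s)>0$ for $s\ne0$.

Take $\alpha=1/2$. Clipped SA-ONS with gain $1/t$ has $\beta=1$, so its CLT fails. Changing the gain to $\eta_t$ gives the efficient CLT at rate $n^{-1/2}\log n$.

**The hard instance of [4].** Let $F(x)=x^2/2+(x-\sin x)/2$ and $f(x,\zeta)=(1+\varepsilon)F(x)+\varepsilon'x$, where $\zeta=(\varepsilon,\varepsilon')$ is a pair of independent random signs. This is the example for which [4] proves the $n^{-1/4}$ barrier in convex distance. It satisfies our assumptions with $\nu=0$, so matched ONS achieves $n^{-1/2+\kappa}$ on it. The improvement is therefore not a consequence of our stronger smoothness assumption.

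## 7. Discussion

The motion of a preconditioner can be put to use. Increments of order $\eta_t^{3/2}$, suitably correlated with the iterate, offset the nonlinearity of the objective. On asymmetric problems, smaller increments cannot.

**Limitations and open problems.**

1. **Pathwise rates.** Theorem 5.3 leaves pathwise rates in $(1,9/8)$ open. There the total movement of $P_t$ is deterministically bounded, so the rate limiter may never catch up.
2. **Larger steps.** We do not know whether higher-order cancellation can extend the CLT to $\alpha\le1/4$.
3. **Cost and constants.** The constructions need Hessians and a matrix factorization at each step. Dependence on dimension and conditioning is not tracked, and no numerical study is reported.
4. **Studentization.** The bounds use the true $V$. Estimating it adds a separate error.

---

# Supplement

## A. Deferred Proofs

### A.1. Conventions

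We write $X_t=\mathcal O(a_t)$ if $\|X_t\|_r\le C_ra_t$ for every finite $r$. The symbol $\mathcal M(a_t)$ denotes such a sequence that is also an $(\mathcal F_t)$-martingale difference. Burkholder's inequality is used in the form $\|\sum m_t\|_r^2\le C_r\sum\|m_t\|_r^2$, for martingale differences and $r\ge2$.

Put $\omega_{s,t}=\exp(-c\sum_{j=s}^{t-1}\eta_j)$, where $c>0$ may decrease from line to line. For every real $\gamma$,
$$\sum_{s\le t}\eta_s\omega_{s,t}s^{-\gamma}\le Ct^{-\gamma},\qquad\sum_{t\ge s}\eta_t\omega_{s,t}t^{-\gamma}\le Cs^{-\gamma}.\tag{S1}$$
Indeed, for $s\le t\le2s$ the powers are comparable, and what remains is a Riemann sum for $\int e^{-cx}dx$. For $t>2s$ we have $\omega_{s,t}\le\exp(-c't^{1-\alpha})$.

Let $J$ be a matrix whose eigenvalues have positive real parts, and put $\Phi_{s,t}=\prod_{j=s}^{t-1}(I-\eta_jJ)$. In a Lyapunov norm, $I-\eta J$ contracts by $1-c\eta$ for small $\eta$, so $|\Phi_{s,t}|\le C\omega_{s,t}$. Hence, if $a_t,a_t'$ are powers of $t$ and $X_1$ is deterministic, (S1) and Burkholder's inequality give
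$$X_{t+1}=(I-\eta_tJ)X_t+\eta_t\{\mathcal M(a_t)+\mathcal O(a_t')\}\ \Longrightarrow\ X_t=\mathcal O(\eta_t^{1/2}a_t+a_t').\tag{S2}$$

### A.2. Proof of Proposition 2.1

Let $v=F-F(x^*)$. Put $U=v$ in case (a) and $U=e^v-1$ in case (b). For $\lambda_-I\preceq P\preceq\lambda_+I$,
$$|x-x^*|^2\le CU,\qquad\nabla U^\top P\nabla F\ge cU,\qquad|\nabla U|\,|g|\le C\ell\,(\sqrt U+U).$$
In case (a), these follow from strong convexity, $|\nabla F|^2\le Cv$ and $|g|\le\ell(1+|x-x^*|)$.

In case (b), convexity and the curvature near $x^*$ give $v\ge c\min(|x-x^*|,|x-x^*|^2)$ and $|\nabla F|\ge v/|x-x^*|$. Also $|\nabla F|^2\le C\min(v,1)$. Thus $|\nabla F|^2\asymp\min(v,1)\asymp1-e^{-v}$, and the three inequalities follow.

Write $U_t=U(x_t)$. In case (b), $|D^2U|\le C(1+U)$ and $v$ changes by a bounded amount along one step. So in both cases
$$U_{t+1}=U_t-\eta_t\nabla U(x_t)^\top P_tg(x_t,\zeta_t)+\eta_t^2r_t,\qquad|r_t|\le C\ell(\zeta_t)^2(1+U_t).$$
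By induction, each $U_t$ has all moments. For an integer $k\ge1$, the binomial formula gives
$$\mathbb E[U_{t+1}^k\mid\mathcal F_{t-1}]\le(1-c\eta_t)U_t^k+C\eta_t^2U_t^{k-1}(1+U_t)+C\sum_{j=2}^kU_t^{k-j}\big(\eta_t\sqrt{U_t}+\eta_tU_t+\eta_t^2\big)^j.$$
The error terms are bounded by a finite sum of terms $C\eta_t^2U_t^k$ and $C\eta_t\cdot\eta_t^iU_t^{k-i}$ with $1\le i\le k$. Young's inequality yields
$$\mathbb EU_{t+1}^k\le(1-c\eta_t/2)\,\mathbb EU_t^k+C\eta_t^{k+1}$$
for large $t$. By (S1), $\mathbb EU_t^k\le C\eta_t^k$. ∎

### A.3. Proof of Theorem 3.2

*Step 1: the iterates spread in every direction.* Fix a unit vector $w$ and $\epsilon\in(0,1)$, and put $s=t-\lceil\epsilon/\eta_t\rceil$. Then
$$w^\top\Delta_t=w^\top\Delta_s-\sum_{j=s}^{t-1}\eta_jw^\top P_j\xi_j-\sum_{j=s}^{t-1}\eta_jw^\top P_j\nabla F(x_j).$$
The first two terms are orthogonal in $L^2$. Since $\xi_j=g(x^*,\zeta_j)+\mathcal O(\eta_j^{1/2})$, we have $\mathbb E(w^\top P_j\xi_j)^2\ge\mu\lambda_-^2/2$ for large $j$. Proposition 2.1 bounds the last sum. For large $t$ we get
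$$\|w^\top\Delta_t\|_2\ge(c\sqrt\epsilon-C\epsilon)\sqrt{\eta_t},$$
with $c,C$ independent of $\epsilon$ and $w$. Choosing $\epsilon$ small gives $\mathbb E\Delta_t\Delta_t^\top\succeq c\eta_tI$.

Now $u_t=\frac12\mathcal T[\Delta_t]\Delta_t+\mathcal O(\eta_t^{3/2})$. With $v$ from Definition 3.2 and $n$ large,
$$-v^\top H\,\mathbb ET_n=\frac1{2n}\sum_{t\le n}\mathbb E\,\Delta_t^\top\mathcal T[v]\Delta_t+o(n^{-\alpha})\ge cn^{-\alpha}.\tag{S3}$$

*Step 2: $|\mathbb EM_t\Delta_t|\le C\eta_t$.* Fix $t$. For $s\le t$ and $\lambda_-I\preceq P\preceq\lambda_+I$, let
$$\Psi_s(P)=(PH)^{-1}\prod_{j=s}^{t-1}(I-\eta_jPH).$$
After conjugation by $H^{1/2}$, each factor of the product is symmetric, with operator norm at most $1-c\eta_j$ for large $j$. So $|\Psi_s|\le C\omega_{s,t}$. Telescoping the product and using $xe^{-cx}\le Ce^{-cx/2}$ gives the same bound for the Lipschitz constant of $\Psi_s$.

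We have $\Delta_{s+1}=(I-\eta_sP_sH)\Delta_s-\eta_sP_s(u_s+\xi_s)$, and $P_s$ is predictable. Therefore
$$\mathbb E\Psi_{s+1}(P_{s+1})\Delta_{s+1}-\mathbb E\Psi_s(P_s)\Delta_s=\mathbb E\{\Psi_{s+1}(P_{s+1})-\Psi_{s+1}(P_s)\}\Delta_{s+1}-\eta_s\mathbb E\Psi_{s+1}(P_s)P_su_s.$$
Both terms on the right are $O(\omega_{s,t}\eta_s^2)$, because $\|P_{s+1}-P_s\|_2\le C\|M_{s+1}-M_s\|_2\le C\eta_s^{3/2}$. Sum over $s<t$, and use (S1) and $\Psi_t(P_t)=M_t$. This proves the claim. It follows that $|\mathbb EM_n\Delta_{n+1}|\le C\eta_n$ as well.

*Step 3: conclusion.* By Step 2, the first three terms of (2) have total mean $O(\log n)$. By Cauchy–Schwarz, the last has mean $\sum_{t\le n}o(\eta_t)=o(n^{1-\alpha})$. Thus $\mathbb ER_n=o(n^{-\alpha})$, and (S3) gives $-v^\top H\,\mathbb E\bar\Delta_n\ge cn^{-\alpha}$. Linear test functions give the Wasserstein bound.

Let $\alpha\le1/2$. We have $\Xi_n=\mathcal O(n^{-1/2})$ and $T_n=\mathcal O(n^{-\alpha})$. Hölder's inequality in (2) gives $\|R_n\|_{3/2}\le C(n^{\alpha/2-1}+n^{-\alpha})$. Hence $-n^\alpha v^\top H\bar\Delta_n$ is uniformly integrable, and its mean is eventually at least $c$. A centered Gaussian limit for $\sqrt n\,\bar\Delta_n$ would force that mean to tend to zero. ∎

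### A.4. Proof of Proposition 3.3

Give $\theta$ the prior $\mathcal N(0,\lambda^{-1}I)$ with $\lambda=n^{\alpha/2}$. Expectations below include the prior. The $\xi_t=\theta-\zeta_t$ are standard normal and independent of $\theta$. The recursion $\Delta_{t+1}=(I-\eta_tP_t)\Delta_t-\eta_tP_t\xi_t$ and (S1) give $\mathbb E|\Delta_t|^2\le C\eta_t$, uniformly in $n$.

The posterior mean is $\hat\theta=(n+\lambda)^{-1}\sum_{t\le n}\zeta_t$. The vector $\hat\theta-\theta$ is $\mathcal N(0,(n+\lambda)^{-1}I)$ and independent of the data. Let $Y$ and $U$ be the first coordinates of $\sqrt n\,\bar\Delta_n$ and $\sqrt n(\bar x_n-\hat\theta)$, where $\bar x_n=n^{-1}\sum_{t\le n}x_t$. Since $U$ is a function of the data,
$$\mathbb E\cos Y=e^{-n/(2n+2\lambda)}\,\mathbb E\cos U.\tag{S4}$$

Fix $\epsilon\in(0,1)$, and let $m=\lceil\epsilon/\eta_n\rceil$ and $s=n-m$. For large $n$ and $s<t\le n$,
$$\|x_t-x_{s+1}\|_2\le C(m\eta_n^{3/2}+\sqrt m\,\eta_n)\le C\sqrt{\epsilon\eta_n}.$$
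Replace these $x_t$ by $x_{s+1}$ in $\bar x_n$. This gives $U=U_0+U_1+U_2$, where:

- $U_0$ is a function of $(\theta,\zeta_1,\dots,\zeta_s)$;
- $U_1=\sqrt n(n+\lambda)^{-1}\sum_{t=s+1}^n\xi_{t,1}$ is independent of $U_0$ and centered normal, with variance $\varsigma^2\sim m/n$;
- $\|U_2\|_2\le C\epsilon\sqrt{m/n}$.

For small fixed $\epsilon$ and large $n$, it follows that
$$\|1-e^{iU}\|_2\ge\big(2-2e^{-\varsigma^2/2}\big)^{1/2}-\|U_2\|_2\ge\tfrac12\sqrt{m/n}.$$
So $\mathbb E\cos U\le1-m/(8n)$, and (S4) gives
$$e^{-1/2}-\mathbb E\cos Y\ge cn^{\alpha-1}-Cn^{\alpha/2-1}.$$
The left side is at most $\sup_{|\theta|\le1}d_W(\sqrt n\,\bar\Delta_n)+2\mathbb P(|\theta|>1)$. This probability decays faster than any power of $n$. ∎

### A.5. Proof of Proposition 4.1

Put $\Delta'_t=y_t-x^*$, $E^x_{k,t}=(\mathsf L^k\hat H^x)_t-H$ and $E^y_{k,t}=(\mathsf L^k\hat H^y)_t-H$, for $k$ up to the larger of the degrees of $p$ and $q$. Let $Z_t$ be the vector consisting of $\Delta_t$ and these variables.

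With or without the limiter, Proposition 2.1 gives $\Delta_t=\mathcal O(\eta_t^{1/2})$. Apply (S2) with $J=I$ first to $\Delta'$, then to $E_1^x$ and $E_1^y$, and then to the higher $E_k$. Each input is of the form $\mathcal M(1)+\mathcal O(\eta_t^{1/2})$. Hence
$$Z_t=\mathcal O(\eta_t^{1/2}).\tag{S5}$$

The increments of $E_1$ are $\mathcal O(\eta_t)$. For $k\ge2$, the increments of $E_k$ are $\eta_t(E_{k-1,t}-E_{k,t})=\mathcal O(\eta_t^{3/2})$. Part 1 follows because $M_t=H^{-1}\Pi(B_t)$ and $\Pi$, being the Frobenius projection onto a convex set, is 1-Lipschitz.

In part 2, admissibility follows from the convexity of that set, and the pathwise rate holds by construction. By Markov's inequality, outside an event of probability $O(t^{-k})$ we have $|B_{s+1}-B_s|\le s^{-\beta}/2$ for all $s\in[\sqrt t,t]$. On this range the bounded gap $\gamma_s=|\tilde B_s-\Pi(B_s)|$ then satisfies $\gamma_{s+1}\le(\gamma_s-s^{-\beta}/2)_+$. Since $\beta\le1$, the sum $\sum_{\sqrt t\le s<t}s^{-\beta}$ tends to infinity. So $\gamma_t=0$ once $t$ exceeds a deterministic constant. ∎

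### A.6. Proof of Theorem 5.1

We first reduce the averaged error to a linear plus a quadratic statistic of the data. We then prove a Gaussian approximation for such statistics, and finally compute $b$.

Consider any predictable sequence $Z_t$ that satisfies (S5) and $Z_{t+1}=Z_t+\eta_tG_t$, where
$$G_t=-JZ_t+\phi_2(Z_t)+\phi_3(Z_t)+e_t+\Lambda_tZ_t+\mathcal M(\eta_t)+\mathcal O(\eta_t^2).\tag{S6}$$
Here $J$ is as in Section A.1 and $\phi_k$ is a homogeneous polynomial map of degree $k$. The vector $e_t=e(\zeta_t)$ and the matrix $\Lambda_t=\Lambda(\zeta_t)$ are centered and have all moments.

For a homogeneous polynomial map $\phi$ of positive degree, put $\hat\phi(z)=\int_0^\infty\phi(e^{-sJ}z)\,ds$. This is a homogeneous polynomial of the same degree, and $D\hat\phi(z)Jz=\phi(z)$. For quadratic $\phi$, define $\langle\phi\rangle=\mathbb E\hat\phi(e_1)$. This functional is linear. If $\phi(z)=D\psi(z)Jz$ with $\psi$ quadratic, then $\hat\phi=\psi$, so
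$$\langle D\psi(z)Jz\rangle=\mathbb E\psi(e_1).\tag{S7}$$

**Lemma S.1 (Expansion).** *Let $\sigma_n=\log n+\sum_{t\le n}\eta_t^2$. Then*
$$\sum_{t\le n}Z_t=J^{-1}\langle\phi_2\rangle\sum_{t\le n}\eta_t+\sum_{t\le n}K_te_t+\sum_{s<t\le n}Q_{st}+\mathcal O(\sigma_n).$$
*The matrices $K_t$ are deterministic and bounded, with $\sum_{t\le n}|K_t-J^{-1}|\le Cn^\alpha$. Each $Q_{st}$ is a function of $(\zeta_s,\zeta_t)$, has mean zero given either argument, and satisfies $\|Q_{st}\|_r\le C_r\eta_s\omega_{s,t}$.*

*Proof. Weights.* Put $w_t=G_t+JZ_t$ and $K_s=\eta_s\sum_{t=s+1}^n\Phi_{s+1,t}$. Solving the recursion gives
$$\sum_{t\le n}Z_t=\sum_{t\le n}K_tw_t+O(1).$$
Direct computation shows that
$$JK_s-I=J\sum_{t=s+1}^n(\eta_s-\eta_t)\Phi_{s+1,t}-\Phi_{s+1,n+1},$$
$$K_s-K_{s+1}=\eta_s(I-JK_{s+1})+(\eta_s/\eta_{s+1}-1)K_{s+1}\qquad(s<n).$$
Since $\eta_s-\eta_t\le s^{-1}\sum_{j=s}^{t-1}\eta_j$, the first identity and (S1) give $|K_s-J^{-1}|\le C(s^{\alpha-1}+\omega_{s,n})$. This proves the claims on $K_t$. With the second identity it also gives
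$$\sum_{s\le n}\eta_s|K_s-J^{-1}|+\sum_{s<n}|K_s-K_{s+1}|\le C\log n.\tag{S8}$$

Write $r_t\simeq r_t'$ if
$$r_t-r_t'=v_{t+1}-v_t+\mathcal M(\eta_t)+\mathcal O(\eta_t^2+t^{-1})\quad\text{for some }v_t=\mathcal O(1).$$
In that case $\sum_{t\le n}K_t(r_t-r_t')=\mathcal O(\sigma_n)$, by summation by parts, (S8) and Burkholder's inequality.

*Linear terms.* By (S6), $\eta_tJZ_t=Z_t-Z_{t+1}+\mathcal M(\eta_t)+\mathcal O(\eta_t^2)$. Hence
$$\eta_tZ_t\simeq0.\tag{S9}$$
If $\phi$ has degree 2 or 3, then $v_t=\hat\phi(Z_t)/\eta_t=\mathcal O(1)$, and
$$\eta_t^{-1}\{\hat\phi(Z_t+\eta_tG_t)-\hat\phi(Z_t)\}=v_{t+1}-v_t+\mathcal O(t^{-1})\simeq0.\tag{S10}$$

*Cubic terms.* For cubic $\phi$, the left side of (S10) equals
$$D\hat\phi(Z_t)G_t+\tfrac12\eta_tD^2\hat\phi(Z_t)[G_t,G_t]+\mathcal O(\eta_t^2).$$
The first term is $-\phi(Z_t)+\mathcal M(\eta_t)+\mathcal O(\eta_t^2)$. In the second, replacing $G_t$ by $e_t$ costs $\mathcal O(\eta_t^2)$. What remains is $\mathcal M(\eta_t^{3/2})$ plus $\eta_t$ times a fixed linear function of $Z_t$. By (S9), we conclude that $\phi(Z_t)\simeq0$.

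*Quadratic terms.* For quadratic $\phi$, the left side of (S10) is $D\hat\phi(Z_t)G_t+\eta_t\hat\phi(G_t)$. We have
$$D\hat\phi(Z_t)G_t=-\phi(Z_t)+D\hat\phi(Z_t)\phi_2(Z_t)+D\hat\phi(Z_t)e_t+\mathcal M(\eta_t)+\mathcal O(\eta_t^2).$$
The second term on the right is cubic in $Z_t$, so it is $\simeq0$. Also
$$\eta_t\hat\phi(G_t)=\eta_t\hat\phi(e_t)+\eta_tD\hat\phi(e_t)(\Lambda_t-J)Z_t+\mathcal O(\eta_t^2)\simeq\eta_t\langle\phi\rangle,$$
by conditional centering and (S9). Therefore
$$\phi(Z_t)\simeq\eta_t\langle\phi\rangle+D\hat\phi(Z_t)e_t.$$

*Conclusion.* Define $\tilde\Lambda_tz=\Lambda_tz+D\hat\phi_2(z)e_t$. This matrix is a centered function of $\zeta_t$, and we have shown that
$$w_t\simeq\eta_t\langle\phi_2\rangle+e_t+\tilde\Lambda_tZ_t.$$
Let $Z_t^0=\sum_{s<t}\eta_s\Phi_{s+1,t}e_s$. The difference $Z_t-Z_t^0$ obeys the recursion in (S2) with input $\mathcal M(\eta_t^{1/2})+\mathcal O(\eta_t)$, so it is $\mathcal O(\eta_t)$. Thus $\tilde\Lambda_t(Z_t-Z_t^0)=\mathcal M(\eta_t)$.

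Set $Q_{st}=\eta_sK_t\tilde\Lambda_t\Phi_{s+1,t}e_s$. By (S8), replacing $K_t$ by $J^{-1}$ in the deterministic term costs $O(\log n)$. ∎

**Lemma S.2 (Linear plus Quadratic Statistics).** *Let*
$$W=n^{-1/2}\Big(\sum_{i\le n}X_i+\sum_{i<j\le n}Q_{ij}\Big)\in\mathbb R^d.$$
*Here $X_i$ is a centered function of $\zeta_i$, and $Q_{ij}=Q_{ji}$ is a function of $(\zeta_i,\zeta_j)$ with mean zero given either argument. Let $\delta\in[n^{-1/2},1]$, and suppose that for all $r$ and $i$,*
$$\|X_i\|_r+\sum_{j\ne i}\|Q_{ij}\|_r\le C_r,\qquad\Big|\frac1n\sum_j\operatorname{Cov}X_j-V\Big|+\frac1n\sum_{j<k}\|Q_{jk}\|_r^2\le C_r\delta.$$
*Then $d_W(W)\le C(\delta+n^{-1/2}\log n)$, and $d_C(W)\le C_\kappa n^\kappa\delta$ for every $\kappa>0$.*

*Proof.* After a linear change of variables we may take $V=I$.

*Covariance identity.* Write $W=W_1+W_2$ for the linear and quadratic parts. Let $\partial_iY$ be $Y$ minus its value when $\zeta_i$ is replaced by an independent copy $\zeta_i'$. If $A$ is $X_i$ or $Q_{ij}$, exchangeability gives $\mathbb E[A\cdot Y]=\frac12\mathbb E[\partial_iA\cdot\partial_iY]$ for every square-integrable function $Y$ of the data. Hence
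$$\mathbb E[W\cdot Y]=\sum_i\mathbb E[a_i\cdot\partial_iY],\qquad a_i=\tfrac12\partial_iW_1+\tfrac14\partial_iW_2.\tag{S11}$$
Both $a_i$ and $\partial_iW$ are $\mathcal O(n^{-1/2})$. The matrix $\Theta=\sum_ia_i(\partial_iW)^\top$ equals $I+\mathcal O(\delta)$, for the following three reasons.

- The sum $\frac12\sum_i\partial_iW_1(\partial_iW_1)^\top$ has independent terms. Its mean is $n^{-1}\sum_i\operatorname{Cov}X_i$ and its fluctuation is $\mathcal O(n^{-1/2})$.
- Burkholder's inequality, applied given $(\zeta_i,\zeta_i')$, yields $\|\partial_iW_2\|_r^2\le C_rn^{-1}\sum_j\|Q_{ij}\|_r^2$. So $\sum_i|\partial_iW_2|^2=\mathcal O(\delta)$.
- The cross terms are multiples of $n^{-1}\sum_{i\ne j}\partial_iX_i(\partial_iQ_{ij})^\top$ and its transpose. This sum has mean zero. By the row-sum hypothesis, its Doob martingale along the pairs $(\zeta_i,\zeta_i')$ has increments $\mathcal O(n^{-1})$. It is therefore $\mathcal O(n^{-1/2})$.

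*Interpolation.* Let $N$ be standard normal and independent of everything else. For a Lipschitz function $\varphi$ and $u\in(0,1)$, put
$$\varphi_u(w)=\mathbb E\varphi(uw+\sqrt{1-u^2}N),\qquad m_u(w)=\mathbb E\big[(1+|N|^2)\,|\nabla\varphi(uw+\sqrt{1-u^2}N)|\big].$$
Gaussian integration by parts gives
$$u\,\frac{\partial\varphi_u}{\partial u}=w\cdot\nabla\varphi_u-\operatorname{tr}D^2\varphi_u,\qquad|D^k\varphi_u|\le\frac{Cu^km_u}{(1-u^2)^{(k-1)/2}}\quad(k=2,3).$$
Apply (S11) with $Y=\nabla\varphi_u(W)$ and expand $\partial_iY$ to first order. We obtain
$$\Big|\frac d{du}\mathbb E\varphi_u(W)\Big|\le\frac{C\,\mathbb E\big[|\Theta-I|\,m_u(W)\big]}{\sqrt{1-u^2}}+\frac C{1-u^2}\sum_i\int_0^1\mathbb E\big[|a_i|\,|\partial_iW|^2m_u(W-s\,\partial_iW)\big]ds.\tag{S12}$$
We integrate this over $0<u<u_n:=1-n^{-2}$, and use $|\mathbb E\varphi(W)-\mathbb E\varphi_{u_n}(W)|\le C\operatorname{Lip}(\varphi)/n$. If $\varphi$ is 1-Lipschitz, then $m_u\le C$, and the Wasserstein bound follows.

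*Convex sets.* We use the following consequence of [3]: for every convex set $A$,
$$\mathbb P(\operatorname{dist}(N,\partial A)\le\varepsilon)\le C_d\,\varepsilon.\tag{S13}$$
Let $\rho=d_C(W)$ and $\varepsilon=n^{7\kappa}\delta$, and take $\varphi=(1-\operatorname{dist}(\cdot,A)/\varepsilon)_+$. Outside an event whose probability decays faster than any power of $n$,
$$|N|\le n^\kappa,\qquad|\Theta-I|\le n^\kappa\delta,\qquad\max_i\big(|a_i|+|\partial_iW|\big)\le n^{\kappa-1/2}\le\varepsilon.$$
By Cauchy–Schwarz, the exceptional event contributes $O(n^{-1})$ to the integral of (S12).

Put $W^u=uW+\sqrt{1-u^2}N$. Off the exceptional event, every value of $|\nabla\varphi|$ in (S12) is at most $\varepsilon^{-1}\mathbf 1\{\operatorname{dist}(W^u,\partial A)\le2\varepsilon\}$. This shell is a difference of two nested convex sets, and $d_C(W^u)\le\rho$ by conditioning on $N$. By (S13), the indicator has mean at most $C\varepsilon+2\rho$. Therefore
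$$|\mathbb E\varphi(W)-\mathbb E\varphi(N)|\le Cn^{5\kappa}\delta\,(\log n)(1+\rho/\varepsilon).$$
Apply this to $A$ and to its inner parallel set at distance $\varepsilon$, and use (S13) again. We get $\rho\le C\varepsilon+Cn^{-2\kappa}(\log n)\rho$. So $\rho\le C\varepsilon$ for large $n$. Since $\kappa$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 5.1. Verification of (S6).* Take $Z_t$ from Section A.5, so that (S5) holds. Write $E=\sum_k(p_kE_k^x+q_kE_k^y)$, which gives $B_t=H+E_t$. Without the limiter, $G_t=G(Z_t,\zeta_t)$. The table lists the components of $G$, of $J=-D_z\mathbb EG(0,\zeta)$ and of $e=G(0,\zeta)$.

| Coordinate | $G(z,\zeta)$ | $Jz$ | $e(\zeta)$ |
|---|---|---|---|
| $\Delta$ | $-\Pi(H+E)^{-1}g(x^*+\Delta,\zeta)$ | $\Delta$ | $-H^{-1}g(x^*,\zeta)$ |
| $\Delta'$ | $\Delta-\Delta'$ | $\Delta'-\Delta$ | $0$ |
| $E_1^x$ | $\hat H(x^*+\Delta,\zeta)-H-E_1^x$ | $E_1^x-\mathcal T[\Delta]$ | $\hat H(x^*,\zeta)-H$ |
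| $E_1^y$ | $\hat H(x^*+\Delta',\zeta)-H-E_1^y$ | $E_1^y-\mathcal T[\Delta']$ | $\hat H(x^*,\zeta)-H$ |
| $E_k$, $k\ge2$ | $E_{k-1}-E_k$ | $E_k-E_{k-1}$ | $0$ |

The matrix $J$ is block triangular with identity blocks on the diagonal, so all its eigenvalues equal 1.

By Assumption 3, clipping is inactive on a fixed neighborhood of $z=0$. There $G$ is $C^4$, with derivatives bounded by $C\ell$. Globally, $|G|\le C\ell(1+|z|)$. Hence, for all $z$, the third-order Taylor expansion of $\mathbb EG$ has error at most $C|z|^4$. Likewise, the first-order expansion of $G-\mathbb EG$ has a centered error of size at most $C\ell|z|^2$. With (S5), this proves (S6). By Proposition 4.1, the limiter changes $G_t$ by $\mathcal O(t^{-k})$ for every $k$, which (S6) absorbs.

*The bounds.* Let $\pi z=\Delta$. Then $\pi J^{-1}=\pi$, so $\operatorname{Cov}(\pi J^{-1}e_1)=V$. Apply $\pi$ to Lemma S.1 and put $b=\pi J^{-1}\langle\phi_2\rangle$. Since $\sigma_n\le C(n^{1-2\alpha}+\log n)$, taking means gives the bias bound.

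By (S1), the variables $\pi K_te_t$ and $\pi Q_{st}$ satisfy the hypotheses of Lemma S.2 with
$$\delta=\max(n^{-1/2},n^{\alpha-1},n^{-\alpha}).$$
We have $\delta\le\delta_n$ up to a constant, because $2n^{-\alpha}\le n^{-1/2}+n^{1/2-2\alpha}$. The normalized remainder is $\mathcal O(\sigma_n/\sqrt n)=\mathcal O(\delta_n)$. It adds at most $C\delta_n$ to $d_W$. By Markov's inequality and (S13), it adds at most $C_\kappa n^\kappa\delta_n$ to $d_C$.

For $P_t\equiv I$ the same argument applies with $Z_t=\Delta_t$, $J=H$ and $\pi=I$.

*The value of $b$.* Expanding $-(H+E)^{-1}\nabla F(x^*+\Delta)$ gives
$$\pi\phi_2(z)=H^{-1}\big(E\Delta-\tfrac12\mathcal T[\Delta]\Delta\big).$$
Apply (S7) with $\psi=\Delta\Delta^\top$ and $\psi=\Delta'\Delta^\top$. This gives $\langle\Delta\Delta^\top\rangle=V/2$ and $\langle\Delta'\Delta^\top\rangle=V/4$. Hence $\langle\mathcal T[\Delta]\Delta\rangle=\tau/2$ and $\langle\mathcal T[\Delta']\Delta\rangle=\tau/4$.

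Next apply (S7) with $\psi=E_k\Delta$:
$$2\langle E_1^x\Delta\rangle=\frac\tau2-\nu,\qquad2\langle E_1^y\Delta\rangle=\frac\tau4-\nu,\qquad2\langle E_k\Delta\rangle=\langle E_{k-1}\Delta\rangle\quad(k\ge2).$$
Therefore
$$Hb=p(\tfrac12)\Big(\frac\tau2-\nu\Big)+q(\tfrac12)\Big(\frac\tau4-\nu\Big)-\frac\tau4,$$
which is (4). ∎

### A.7. Proof of Theorem 5.3

*No rule does better.* Suppose that a rule with stabilization rate $\beta$ achieves exponent $r$. Proposition 3.3 gives $r\le1-\alpha$. If $\alpha\ge2\beta/3$, it follows that $r\le1-2\beta/3$. Otherwise $\beta>3\alpha/2$, and Theorem 3.2 on the asymmetric problem also gives $r\le\alpha-1/2$. Adding the two inequalities yields $r\le1/4$.

*Attainment.* For $3/4\le\beta\le9/8$, use two-point ONS with $\alpha=2\beta/3\ge1/2$. It has rate $\beta$ by Proposition 4.1. Theorem 5.1 gives, uniformly on $\mathcal C$,
$$d_W(\sqrt n\,\bar\Delta_n)\le C\big(n^{2\beta/3-1}+n^{-1/2}\log n\big).$$
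For $\beta\ge9/8$, use $P_t\equiv I$ and $\alpha=3/4$. The last assertion of Theorem 5.1 gives $d_W(\sqrt n\,\bar\Delta_n)\le C(\sqrt n\,\bar\eta_n+\delta_n)\le Cn^{-1/4}$.

*Pathwise rates.* The lower bounds apply unchanged, and a constant preconditioner has every pathwise rate. For $\beta\in[3/4,1]$, use rate-limited two-point ONS with $\alpha>2\beta/3$. It achieves exponent $1-\alpha$, which tends to $1-2\beta/3$ as $\alpha\downarrow2\beta/3$. ∎
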